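# Three-term conjugate gradient methods can fail under every sufficiently accurate line search

Claude

*Autonomous unpublished manuscript*

**Abstract:** Three-term conjugate gradient methods give sufficient descent whatever the step size, so it is natural to hope that a well-chosen line search makes them globally convergent without convexity. For every $n\ge3$ we construct a $C^\infty$ function on $R^n$ with bounded level sets, and an open ball of starting points, on which the method of Guo and Wan fails for *every* sequence of strong Wolfe steps, provided that the curvature parameter is sufficiently small. The same function defeats the three-term methods of Zhang, Zhou and Li, two methods of Andrei, and the Polak–Ribière–Polyak, Hestenes–Stiefel and memoryless BFGS methods. The cause is a nonstationary cycle that attracts nearby runs and absorbs line search errors. It lies on a segment along which the objective is constant. Conversely, if the initial level set is bounded and contains no such segment, we give a finite strong Wolfe line search under which the unmodified Guo–Wan method satisfies $\liminf\|g_k\|=0$. This covers all real analytic functions with a bounded initial level set.

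**Keywords:** conjugate gradient method; three-term direction; Wolfe line search; global convergence; attracting cycle

**Mathematics Subject Classification:** 90C26, 90C30, 65K05

## 1. Introduction

Consider the problem
$$\min f(x),\quad x\in R^n,\tag{1.1}$$
where $f$ is continuously differentiable. A conjugate gradient (CG) method sets $x_{k+1}=x_k+\alpha_kd_k$ with $\alpha_k>0$ and $d_0=-g_0$, where $g_k=\nabla f(x_k)$. Put $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The Hestenes–Stiefel (HS), Polak–Ribière–Polyak (PRP) and Liu–Storey (LS) methods use $d_{k+1}=-g_{k+1}+\beta_kd_k$ with
$$\beta_k^{HS}=\frac{g_{k+1}^Ty_k}{d_k^Ty_k},\qquad \beta_k^{PRP}=\frac{g_{k+1}^Ty_k}{\|g_k\|^2},\qquad \beta_k^{LS}=\frac{g_{k+1}^Ty_k}{-g_k^Td_k}.\tag{1.2}$$
For $0<\rho<\sigma<1$, the standard Wolfe conditions are
$$f(x_{k+1})\le f(x_k)+\rho g_k^Ts_k,\qquad g_{k+1}^Td_k\ge\sigma g_k^Td_k.\tag{1.3}$$
The strong Wolfe conditions replace the second inequality by
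$$|g_{k+1}^Td_k|\le\sigma|g_k^Td_k|.\tag{1.4}$$

With inexact steps, the choices (1.2) need not give descent. Zhang, Zhou and Li [2, 3] and Andrei [4, 5] obtained descent by adding a multiple of $y_k$. Guo and Wan [1] proposed
$$d_{k+1}=-g_{k+1}+\frac{g_{k+1}^T(y_k-s_k)}{w_k}s_k-\frac{g_{k+1}^Ts_k}{w_k}y_k,\tag{1.5}$$
where
$$w_k=\max\{|s_k^T\bar y_k|,\,s_k^Ty_k\},\qquad \bar y_k=y_k-\frac{g_{k+1}^Ty_k}{\|g_{k+1}\|^2}g_{k+1}.$$
Their directions satisfy $g_k^Td_k\le-\|g_k\|^2$. Their convergence theorem for nonconvex functions assumes that $s_k^Ty_k\ge\tau>0$ for all $k\ge1$. As Proposition 1 below shows, no infinite run has this property, so the nonconvex case is left open.

With exact line searches all of these methods coincide, and Powell [6] showed that they can then cycle near nonstationary points. Dai [7] gave a shorter cycle, and Mascarenhas [8] developed a general framework for divergence examples. Recently, Diao [9] obtained failure of HS and BFGS for all Wolfe parameters, on a function with unbounded level sets.

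Each of these constructions prescribes one starting point and one sequence of steps. They do not exclude that another admissible step, or a random starting point, would restore convergence. Indeed, Grippo and Lucidi [10] made PRP globally convergent by changing only the line search. This suggests the following question:

*Given $f$, is there always some choice of strong Wolfe steps for which the unmodified method converges, at least from almost every starting point?*

Our main result, Theorem 2, answers no for $n\ge3$ and small $\sigma$. On one smooth function with bounded level sets, every run that starts in a certain ball and obeys (1.4) has $\|g_k\|\ge2$ for all $k\ge1$. The steps may be exact, random, or chosen with full knowledge of $f$. To our knowledge, no earlier counterexample for these methods has been shown to be stable with respect to the starting point or the steps. In contrast, the Fletcher–Reeves method converges for every strong Wolfe sequence with $\sigma<1/2$ [11], and so does PRP truncated at zero when sufficient descent holds [12].

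We borrow from [6–8] the idea of a self-similar orbit that approaches a flat set, and from Powell in particular the oscillation along a line. The new ingredient is a feedback mechanism: an error in the search line moves the next line minimizer, and this displacement corrects the error over later iterations.

Section 2 describes the class of directions covered and presents a line search. Section 3 proves convergence in the absence of flat segments and then constructs the attracting cycle. Section 4 concludes.

## 2. Search directions and a line search

Throughout, $\Omega=\{x: f(x)\le f(x_0)\}$. We first examine the hypothesis of [1, Theorem 3].

**Proposition 1.** *Let $\Omega$ be bounded. No infinite run of (1.5) with steps (1.3) satisfies $s_k^Ty_k\ge\tau>0$ for all $k\ge1$.*

*Proof.* Suppose that one does. Since $s_k$ and $y_k$ are bounded and $w_k\ge\tau$, we have $\|d_k\|\le M\|g_k\|$ for some $M$ and all $k\ge2$. Hence $f(x_k)-f(x_{k+1})\ge\rho\|g_k\|\|s_k\|/M$. The norms $\|s_k\|\ge\tau/\|y_k\|$ are bounded away from zero, so $g_k\to0$. Then $s_k^Ty_k\to0$, a contradiction. □

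To treat many formulas together, put $r_k=g_{k+1}^Td_k/(-g_k^Td_k)$ and write
$$d_{k+1}=-g_{k+1}+\nu_k\beta_k^{LS}d_k+e_k.\tag{2.1}$$

**Definition 1.** A direction formula is *regular* if for every $B\ge1$ there is $K\ge1$ with the following property. Suppose that $\sigma\le1/K$ and that, for all $j\le k$,
$$g_j^Td_j<0,\quad |r_j|\le\sigma,\quad \|s_j\|,\|g_j\|,\|g_{j+1}\|\le B,\quad |g_{j+1}^Ty_j|\ge1/B.\tag{2.2}$$
Then $d_{k+1}$ has the form (2.1) with $|\nu_k-1|+\|e_k\|\le K\sigma$.

**Proposition 2.** *The formulas (1.2) and (1.5) are regular. So are the three-term PRP formula of [2] and, for any constants $c_1,c_2,c_3$,*
$$d_{k+1}=-g_{k+1}+\beta_k^{HS}d_k+\frac{g_{k+1}^Td_k}{d_k^Ty_k}\Big(c_1y_k+c_2s_k+c_3\frac{\|y_k\|^2}{d_k^Ty_k}d_k\Big).\tag{2.3}$$

*Proof.* By (2.2), the numbers $\pi_j=g_{j+1}^Ty_j/\|g_{j+1}\|^2$ satisfy $|\pi_j|\le4B^3$. For (1.5),
$$\nu_k=\frac1{\max\{1+r_k,\ |1+r_k-r_k\pi_k|\}},\qquad e_k=-\nu_kr_k(s_k+y_k).\tag{2.4}$$
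For (2.3), which includes HS,
$$\nu_k=\frac1{1+r_k}+\frac{c_3r_k\|y_k\|^2}{(1+r_k)^2g_{k+1}^Ty_k},\qquad e_k=\frac{r_k}{1+r_k}(c_1y_k+c_2s_k).$$
For LS, $\nu_k=1$ and $e_k=0$. For the three-term PRP formula, $\nu_k=1$ and $e_k=-r_ky_k$. The required bound is immediate in these cases.

For PRP, $e_k=0$ and $\nu_k=-g_k^Td_k/\|g_k\|^2$. Thus $\nu_0=1$ and $\nu_{j+1}=1-\pi_jr_j\nu_j$. If $8B^3\sigma\le1$, induction gives $|\nu_k-1|\le8B^3\sigma$. □

**Remark 1.** The family (2.3) contains the three-term HS method [3], the methods of [4, 5], the untruncated Dai–Liao [13] and Hager–Zhang [14] methods, and memoryless BFGS.

The following line search combines the bracketing rule of Moré and Thuente [15] with a test at intermediate points. Let $g_k^Td_k<0$, let $N_k\ge2$ be an integer, and put
$$H(\alpha)=f(x_k+\alpha d_k)-f(x_k)-\rho\alpha g_k^Td_k.$$

**Algorithm 1.**

***Step 0.*** By doubling, find $\bar\alpha>0$ with $H(\bar\alpha)>0$. Set $a:=0$.

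***Step 1.*** Set $b:=\bar\alpha$ if $H'(a)\le0$, and $b:=0$ otherwise.

***Step 2.*** While $|H'(a)|>(\sigma-\rho)|g_k^Td_k|$, put $c=(a+b)/2$ and update as follows. If $H(c)>H(a)$, set $b:=c$. Otherwise, if $H'(c)(a-c)<0$, set $(a,b):=(c,a)$. Otherwise set $a:=c$.

***Step 3.*** Examine the points $c=ja/N_k$, $0<j<N_k$. If one has $H(c)>0$, set $\bar\alpha:=c$, $a:=0$ and go to Step 1. Otherwise, if one has $H(c)<2H(a)$, set $a:=c$ and go to Step 1. Otherwise return $\alpha_k=a$.

**Proposition 3.** *If $\Omega$ is bounded and $x_k\in\Omega$, Algorithm 1 terminates. Its output satisfies the strong Wolfe conditions and*
$$0\le f(x_k)-f\Big(x_k+\frac j{N_k}s_k\Big)\le2\big(f(x_k)-f(x_{k+1})\big),\qquad 0\le j\le N_k.\tag{2.5}$$

*Proof.* Step 0 ends because $\Omega$ is bounded. Step 2 halves $|b-a|$ and preserves the inequalities $H(a)\le\min\{0,H(b)\}$ and $H'(a)(b-a)\le0$. These place a zero of $H'$ between $a$ and $b$. By uniform continuity of $H'$, Step 2 ends, and it does so at a strong Wolfe step.

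The first branch of Step 3 multiplies $\bar\alpha$ by at most $1-1/N_k$. It occurs finitely often, since $H(\alpha)<0$ for small $\alpha>0$. For fixed $\bar\alpha$, the second branch makes $H(a)$ negative and then at least doubles $|H(a)|$ each time, so it also occurs finitely often. At termination $2H(\alpha_k)\le H(j\alpha_k/N_k)\le0$, which gives (2.5). □

## 3. Convergence and nonconvergence analysis

### 3.1. Functions without flat segments

The first theorem combines two classical ideas: steps tend to zero when $f$ has no flat segments [16], and vanishing steps keep PRP-type directions under control [17].

**Theorem 1.** *Let $\Omega$ be bounded, and suppose that $f$ is not constant on any nondegenerate segment in $\Omega$. Use (1.5) and Algorithm 1 with any $0<\rho<\sigma<1$ and $N_k\to\infty$. Then either some $g_k$ vanishes or $\liminf\|g_k\|=0$.*

*Proof.* Consider an infinite run. The values $f(x_k)$ decrease to a limit $\bar f$. If $x_k\to\bar x$ and $s_k\to\bar s$ along a subsequence, then (2.5) gives $f=\bar f$ on $[\bar x,\bar x+\bar s]$. Hence $\bar s=0$. Thus $s_k\to0$ and $y_k\to0$.

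Suppose that $\|g_k\|\ge c>0$ for all $k$. By (2.4) and sufficient descent,
$$\|d_{k+1}\|\le\|g_{k+1}\|+\frac{\|g_{k+1}\|\|y_k\|}{(1-\sigma)c^2}\|d_k\|+\frac{\|s_k+y_k\|}{1-\sigma}.$$
So $d_k$ is bounded, and $(1-\sigma)c^2\le y_k^Td_k\to0$, a contradiction. □

**Remark 2.** A real analytic function on $R^n$ that is constant on a segment is constant on the whole line through it. So Theorem 1 applies to every such function with bounded $\Omega$.

### 3.2. A reduced iteration and its cycle

We now turn to general smooth functions. The iteration studied here will be the limit of the CG iteration as the search lines approach a flat segment.

Call an affine map $\ell:R\to R^2$ a *line*. Given $v:R\to R^2$ and $\phi:R\to R$, put $\psi_\ell=\phi+v^T\ell$. A *reduced step* takes $(t,\ell)$ to $(t_+,\ell_+)$, where
$$\psi_\ell'(t_+)=0,\qquad \mu=\frac{-\psi_\ell'(t)}{v(t_+)^T(v(t_+)-v(t))},\qquad \ell_+=\ell-\mu\,(\cdot-t_+)\,v(t_+).\tag{3.1}$$
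It follows that
$$\psi_{\ell_+}'(t_+)=-\mu\|v(t_+)\|^2.\tag{3.2}$$

We seek a cycle $-1\to\lambda\to1\to-\lambda\to-1$ whose second half mirrors the first. Let $S=\mathrm{diag}(1,-1)$ and $\check\ell(t)=S\ell(-t)$. Set
$$(t_0,t_1,t_2)=(-1,\lambda,1),\quad v_0=(2,-1),\quad v_1=(X,Y),\quad v_2=(2,1),\quad v_3=Sv_1,$$
$$\mu_2=-1,\qquad \kappa=2-\mu_1X\lambda,\qquad \ell_*(t)=\big(\kappa,\ (\mu_1Y-1)t\big).$$
The numbers $\mu_1,X,Y$ are determined by
$$\begin{aligned}\mu_1v_1^T(v_1-v_0)-5&=0,\\ \mu_1\|v_1\|^2+v_2^T(v_2-v_1)&=0,\\ v_2^T\ell_*(1)-v_1^T\ell_*(\lambda)&=0.\end{aligned}\tag{3.3}$$
At $\lambda=1$, a solution is $(\mu_1,X,Y)=(0.16,\,2.5,\,5)$. All decimals in this paper are exact. The Jacobian with respect to $(\mu_1,X,Y)$ at this point is
$$\begin{pmatrix}31.25&0.48&1.76\\31.25&-1.2&0.6\\-18.75&-1.52&-0.44\end{pmatrix},$$
with determinant $-77$. So the solution continues smoothly to $\lambda$ near $1$. Define
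$$\ell_0(t)=\tfrac12\big((\mu_1X-2)t,\ 1-\mu_1Y\lambda\big),\qquad \ell_j=\ell_{j-1}-\mu_j(\cdot-t_j)v_j\quad(j=1,2).$$
Direct substitution gives
$$\check\ell_0=-\ell_0,\qquad \check\ell_*=\ell_*,\qquad \ell_2=-\ell_0-\ell_*.\tag{3.4}$$
At $\lambda=1$,
$$\begin{aligned}\ell_*&=(1.6,\ -0.2t),&\ell_0&=(-0.8t,\ 0.1),\\ \ell_1&=(0.4-1.2t,\ 0.9-0.8t),&\ell_2&=(-1.6+0.8t,\ -0.1+0.2t).\end{aligned}\tag{3.5}$$

**Lemma 1.** *For every $\lambda<1$ close to $1$ there is a polynomial map $v$ such that $v(-t)=Sv(t)$, $v(t_j)=v_j$ for $j=0,1,2$, and $v^T\ell_*$ is constant. The derivatives $v_j'=v'(t_j)$ satisfy*
$$v_1'\to(1.25,\,5),\qquad v_2'\to(-0.5,\,-5)\qquad(\lambda\to1).\tag{3.6}$$
*Moreover, for every $\gamma>0$ there is an even polynomial $\phi$ such that:*

*(i) $\psi_{\ell_0}'$ has the sign of $t-\lambda$ on $[-2,2]$, and $\psi_{\ell_0}''(\lambda)=1/\gamma$;*

*(ii) $\psi_{\ell_1}'$ has the sign of $t-1$ on $[\lambda,2]$, and $\psi_{\ell_1}''(1)=1/\gamma$.*

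*Proof.* Let $\xi=(t-\lambda)/(1-\lambda)$ and $\chi(\xi)=(1-\xi)^4(1+4\xi)$. Define an odd $C^1$ function $u$ by
$$u(t)=\begin{cases}Yt/\lambda,&0\le t\le\lambda,\\[2pt] 1+(Y-1)\chi(\xi)+(1-\lambda)\big[\frac Y\lambda\xi(1-\xi)^2+5\xi^2(1-\xi)\big],&\lambda\le t\le1,\\[2pt] 6-5t,&1\le t\le2.\end{cases}$$
With $\Delta=v_2^T\ell_*(1)$, put
$$v(t)=\Big(\frac{\Delta+(1-\mu_1Y)\,t\,u(t)}{\kappa},\ u(t)\Big).$$
Then $v(-t)=Sv(t)$ and $v^T\ell_*=\Delta$, and (3.3) gives $v(t_j)=v_j$. As $\lambda\to1$, the coefficients in the first component tend to those of $(15+tu)/8$. This gives (3.6).

Put $A_j=-(v^T\ell_j)'$, so that $\psi_{\ell_j}'=\phi'-A_j$. By (3.4), $A_0$ is even and $A_2=-A_0$. We claim that for $\lambda$ close to $1$,
$$A_0>0\ \text{ on }[0,\lambda],\qquad A_1>|A_0|\ \text{ on }[\lambda,1].\tag{3.7}$$
On $[0,\lambda]$, we have $A_0=1+\frac32t^2+o(1)$ uniformly. On $[\lambda,1]$, the map $v$, as a function of $\xi$, tends to $(2+\chi/2,\,1+4\chi)$ in $C^1[0,1]$. Therefore, uniformly,
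$$\frac{A_1-A_0}{\mu_1}=\frac d{dt}\big[(t-\lambda)v_1^Tv\big]\to10+\frac{85}4(\xi\chi)',$$
$$A_1+A_0=\frac d{dt}\big[(t-1)v_2^Tv\big]\to5+5\chi+5(\xi-1)\chi'.$$
Since $(\xi\chi)''=60\xi(1-\xi)^2(2\xi-1)$, the minimum of $(\xi\chi)'$ is attained at $\xi=1/2$ and equals $-7/16$. So the first limit is at least $45/64$. The second is at least $5$, because $\chi\ge0\ge\chi'$. This proves (3.7).

Replace $u$ by an odd polynomial that is close to it in $C^1[-2,2]$ and has the same values and derivatives at $\lambda$ and $1$. All the properties obtained so far persist.

For an even $\phi$, the required signs amount to the following conditions:

- $\phi'>-A_0$ on $[0,2]$;
- $\phi'-A_0$ has the sign of $t-\lambda$ on $[0,2]$;
- $\phi'-A_1$ has the sign of $t-1$ on $[\lambda,2]$.

By (3.7), they are met near $0$ by $\phi'=0$, near $\lambda$ by $\phi'=A_0+(t-\lambda)/\gamma$, and near $1$ by $\phi'=A_1+(t-1)/\gamma$. Near any other point they are met by a constant. The conditions are convex in $\phi'$, so a partition of unity gives a smooth solution that keeps the three special local formulas. Integrate it and extend evenly.

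Finally, approximate $\phi$ in $C^2[-2,2]$ by an even polynomial with the same first and second derivatives at $\lambda$ and $1$. The signs persist because the zeros are simple. □

By (i) and (ii), for $j=1,2$ the reduced step is a smooth map near $(t_{j-1},\ell_{j-1})$, with $t_+$ near $t_j$. By (3.4) and (ii),
$$-\psi_{\ell_0}'(-1)=\psi_{\ell_2}'(1)=\|v_2\|^2=5.$$
Hence (3.2) and (3.3) show that the step takes $(t_{j-1},\ell_{j-1})$ to $(t_j,\ell_j)$, with $\mu=\mu_j$.

Let $\mathcal L$ be the three-dimensional space of lines whose first component vanishes at $0$. Define a map $\Phi$ near $(-1,\ell_0)$ in $R\times\mathcal L$ as follows. Take two reduced steps, reflect $(t,\ell)$ to $(-t,\check\ell)$, and add the multiple $c\,\ell_*$ that returns the line to $\mathcal L$. By (3.4), $(-1,\ell_0)$ is a fixed point of $\Phi$, and there $c=1$.

### 3.3. Stability of the cycle

**Lemma 2.** *If $\lambda<1$ is close enough to $1$, and then $\gamma>0$ is small enough, the derivative of $\Phi$ at $(-1,\ell_0)$ has spectral radius less than one.*

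*Proof.* Denote first variations by a dot. At $(t_j,\ell_j)$, let $\theta$ be the first variation of
$$\log\left|\frac{\psi_\ell'(t)}{v_{j+1}^T(v_{j+1}-v(t))}\right|,$$
and let $E=\dot\ell-\theta\ell_j$. Since $v^T\ell_*$ is constant, we may take $E$ modulo $\ell_*$. For $j=0$, the coefficient of $\dot t$ in $\theta$ is $-1/(5\gamma)+O(1)$. So for small $\gamma$, the pair $(\theta,E)$ gives linear coordinates on the tangent space of $R\times\mathcal L$.

Consider the step from $(t_{j-1},\ell_{j-1})$ to $(t_j,\ell_j)$. Write $C_j(\ell)=(v^T\ell)'(t_j)$ and
$$a_j=-\frac{(2v_j-v_{j-1})^Tv_j'}{v_j^T(v_j-v_{j-1})},\qquad b_j=a_j+\frac{2v_j^Tv_j'}{\|v_j\|^2}+\frac{v_{j+1}^Tv_j'}{v_{j+1}^T(v_{j+1}-v_j)}.$$
Differentiating the first two equations of (3.1) gives
$$\dot t_+=-\gamma\big(C_j(E)+\theta C_j(\ell_{j-1})\big),\qquad \dot\mu/\mu_j=\theta+a_j\dot t_+.\tag{3.8}$$
Differentiating (3.2) and the last equation of (3.1) then gives
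$$\theta_+=\theta+b_j\dot t_+,\qquad E_+=E+V_j\dot t_+,\tag{3.9}$$
where
$$V_j=\mu_j\big[v_j-(\cdot-t_j)(a_jv_j+v_j')\big]-b_j\ell_j.$$

Write $E=(E_1+E_2t,\ E_3+E_4t)$ and $\zeta=E_1+\kappa E_4/(1-\mu_1Y)$. The functionals $\zeta,E_2,E_3$ vanish on $\ell_*$. In the coordinates $(\theta,\zeta,E_2,E_3)$, the reflection acts as $\Sigma=\mathrm{diag}(1,1,-1,-1)$. Thus the derivative of $\Phi$ is
$$J=\Sigma(I-\gamma p_2q_2^T)(I-\gamma p_1q_1^T),$$
where $p_j$ represents $(b_j,V_j)$ and $q_j$ represents the functional in parentheses in (3.8). These vectors do not depend on $\phi$ or $\gamma$.

We compute their limits as $\lambda\to1$ from (3.5) and (3.6). We obtain $\zeta=E_1+8E_4$ and
$$a_1=-1.88,\quad b_1=-1.58,\quad V_1=(0.48-1.344t,\ 1.518-0.56t),$$
$$a_2=2.85,\quad b_2=1.21,\quad V_2=(-5.264+4.232t,\ 1.271-2.392t).$$
Consequently,
$$\begin{aligned}p_1&=(-1.58,\,-4,\,-1.344,\,1.518),& q_1&=(-2.5,\,1.25,\,3.75,\,5),\\ p_2&=(1.21,\,-24.4,\,4.232,\,1.271),& q_2&=(-3.3,\,-0.5,\,1.5,\,-5).\end{aligned}$$

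Let $M_+$ and $M_-$ be the upper and lower diagonal $2\times2$ blocks of $M=p_1q_1^T+p_2q_2^T$. Then
$$J^2=I-\gamma(M+\Sigma M\Sigma)+O(\gamma^2)=I-2\gamma\,\mathrm{diag}(M_+,M_-)+O(\gamma^2).\tag{3.10}$$
Each block has the same trace and determinant as the matrix $(q_i^Tp_j)$ formed from the corresponding two coordinates. In the limit, these matrices are
$$\begin{pmatrix}-1.05&-33.525\\7.214&8.207\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}2.55&22.225\\-9.606&-0.007\end{pmatrix}.$$
Both have positive trace and positive determinant. Hence, for $\lambda$ close to $1$, all eigenvalues of $M_\pm$ have positive real part. Fix such a $\lambda$. By (3.10), the eigenvalues of $J^2$ have the form $1-2\gamma\eta+o(\gamma)$ with $\mathrm{Re}\,\eta>0$. They lie inside the unit circle for small $\gamma$. □

### 3.4. Failure for every choice of accurate steps

**Theorem 2.** *Let $n\ge3$. There are a function $f\in C^\infty(R^n)$ with bounded level sets and an open ball $\mathcal B$ with the following property. For every regular formula there is $\sigma_0>0$ such that, if $x_0\in\mathcal B$ and the steps $\alpha_k>0$ are chosen in any way subject to*
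$$|g_{k+1}^Td_k|\le\sigma_0|g_k^Td_k|,\tag{3.11}$$
*then for all $k\ge0$,*
$$g_k^Td_k<0,\qquad f(x_{k+1})\le f(x_k)+\sigma_0g_k^Ts_k,\qquad \|g_{k+1}\|\ge2.\tag{3.12}$$
*In particular, for $0<\rho<\sigma\le\sigma_0$, a strong Wolfe step exists at every iteration, and every strong Wolfe run from $\mathcal B$ has gradients bounded away from zero.*

*Proof.* Fix $\lambda,\gamma,v,\phi$ as in Lemmas 1 and 2. In a suitable norm, $\Phi$ maps every sufficiently small closed ball about $(-1,\ell_0)$ into its interior. Fix such a ball $\mathcal U$ so small that the following hold for both reduced steps from any point of $\mathcal U$:

- $|t|,|t_+|\le1.1$ and $\|v(t_+)\|\ge2.1$;
- $\mu$ has the sign of $\mu_j$, and $\mu$, its denominator and $t_+-t>0$ are bounded away from zero;
- $\psi_\ell'(t')/(t'-t_+)$ is bounded below by a positive constant for $t'\in[t,2]\setminus\{t_+\}$.

The last property follows from Lemma 1. We also require $2/3\le c\le3/2$ in the definition of $\Phi$. These properties persist near the states concerned, with slightly weaker constants.

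Below, $\delta>0$ is small. Constants implied by $O(\cdot)$ do not depend on $\delta$, on $k$ or on the formula. We first take $n=3$ and write $x=(t,z)$ with $z=(z_1,z_2)$.

*The function.* Put
$$P(t,z)=v(t)^Tz+\frac\delta\kappa\phi(t)z_1,\qquad z^0=\delta\ell_*+\delta^2\ell_0,\qquad \varsigma=\mu_1\|v_1\|^2\delta^2.$$
Let $m=O(\delta)$ be the slope of the line $z^0$. Fix a smooth even function $\omega$ that equals $1$ on $[-2,2]$ and vanishes outside $(-3,3)$. Choose a smooth even function $W$, nondecreasing on $[0,\infty)$ and of quadratic growth, such that
$$W=0\text{ on }[0,\tfrac32],\quad W'\ge1\text{ on }[\tfrac74,4],\quad W'\ge\varsigma\text{ on }[4,\infty),\quad W'=\varsigma\text{ on }[\tfrac92,\tfrac{11}2].$$
Define
$$f(t,z)=\omega(t)P(t,z)+W(t+m^Tz)+W(\|z\|).\tag{3.13}$$
This function is smooth. Its first term is $O(\|z\|)$, so its level sets are bounded. For $|t|\le5/4$ and $z=O(\delta)$,
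$$\nabla f(t,z)=(0,v(t))+O(\delta).\tag{3.14}$$

*The search lines.* Say that $(x_k,d_k)$ has *state* $(t,\ell)$ and *scale* $h\in(0,\delta^2]$ if
$$x_k=(t,z(t)),\qquad d_k=D\,(1,z'),\qquad z=h(\ell_*/\delta+\ell),\tag{3.15}$$
for some $D\ne0$. All lines $\ell$ below lie in a fixed bounded set, so the coefficients of $z$ are $O(\delta)$. Put $F(t')=f(t',z(t'))$. Then $g_k^Td_k=DF'(t)$.

Since $v^T\ell_*$ is constant and the first component of $\ell_*$ is $\kappa$,
$$F'(t')=h\big(\psi_\ell'(t')+O(\delta)\big)+R(t')\qquad(|t'|\le2),\tag{3.16}$$
where $R$ is the derivative along the line of the two $W$ terms in (3.13).

We have $R=0$ on $[-5/4,5/4]$ and $t'R(t')\ge0$ everywhere. Indeed, $t'+m^Tz(t')$ is affine, with slope $1+O(\delta^2)$ and intercept $O(\delta^2)$. Also, $\|z(t')\|$ is convex and less than $3/2$ on $[-6,6]$, so it increases with $|t'|$ wherever $W(\|z\|)$ is nonzero.

For $2\le|t'|\le3$, the term $\omega P$ contributes $O(\delta)$ to $F'$, while $|R|\ge1/2$. For $|t'|\ge3$, it contributes nothing. Hence
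$$\mathrm{sgn}(t')\,F'(t')\ge\varsigma/2\ge\tfrac12\mu_1\|v_1\|^2h\qquad(|t'|\ge2).\tag{3.17}$$

*One iteration.* Suppose that $D>0$ and that $(t,\ell)$ is within $O(\delta)$ of $\mathcal U$ or of its image under the first reduced step. Let $(t_+,\ell_+)$ and $\mu$ be given by (3.1). By (3.16), $-F'(t)$ is positive and of exact order $h$, so $d_k$ is a descent direction.

Take any positive step with $|r_k|\le\delta$, and let $\hat t>t$ be the first coordinate of $x_{k+1}$. Then $F'(\hat t)=O(\delta h)$. By (3.16), (3.17) and the lower bound on $\psi_\ell'(t')/(t'-t_+)$, this forces
$$\hat t=t_++O(\delta).$$
By (3.14), we get $\|g_{k+1}\|\ge2$ and
$$g_{k+1}^Ty_k=v(t_+)^T(v(t_+)-v(t))+O(\delta).$$
So the bounds involving $B$ in (2.2) hold with a fixed $B$. Integrating (3.16) shows that $f(x_k)-f(x_{k+1})$ is at least a fixed positive multiple of $h$, whereas $-g_k^Ts_k=O(h)$. Thus the first inequality of (1.3) holds with a fixed $\rho=\rho_0>0$.

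Suppose in addition that
$$|\nu_k-1|+\|e_k\|\le\delta.\tag{3.18}$$
Then
$$\nu_k\beta_k^{LS}D=\nu_k\frac{g_{k+1}^Ty_k}{-F'(t)}=\frac{1+O(\delta)}{h\mu}.$$
Also $-g_{k+1}+e_k=(0,-v(t_+))+O(\delta)$. Hence (2.1) gives $d_{k+1}=\hat D(1,\hat z')$ with
$$\hat D=\frac{1+O(\delta)}{h\mu},\qquad \hat D(\hat z'-z')=-v(t_+)+O(\delta).$$
The new search line passes through $x_{k+1}$, so
$$\hat z=z-h\,(\cdot-\hat t)\big(\mu v(t_+)+O(\delta)\big).\tag{3.19}$$
Thus the new state, at the same scale, is $(t_+,\ell_+)+O(\delta)$, and $\hat D$ has the sign of $\mu$.

*The first iteration.* Let $\mathcal B$ be the open ball of radius $\delta^3$ about $(-5,z^0(-5))$. On $\mathcal B$ the gradient equals $-\varsigma(1,m)$. So $(x_0,d_0)$ has scale $h=\delta^2$, line $\ell=\ell_0+O(\delta)$ and $D>0$, and its initial slope is $F'(t)=-\varsigma(1+\|m\|^2)$.

If $|r_0|\le\delta$, then Lemma 1(i), (3.16) and (3.17) give $\hat t=\lambda+O(\delta)$. Hence $g_1^Ty_0=\|v_1\|^2+O(\delta)$. Under (3.18), the choice of $\varsigma$ gives
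$$\nu_0\beta_0^{LS}D=\frac{1+O(\delta)}{h\mu_1}.$$
The preceding argument now applies. It yields the same conclusions, after adjusting $B$ and $\rho_0$, and the new state is $(\lambda,\ell_1)+O(\delta)$. The outcome is therefore the same as for a run whose initial state is the centre of $\mathcal U$.

*Induction.* Start from a state $\Xi\in\mathcal U$ with $D>0$. Since $\mu_1>0>\mu_2$, we have $D>0$ after one iteration and $D<0$ after two.

Now change coordinates by the isometry $(t,z)\mapsto(-t,Sz)$. It preserves (2.1), (3.11) and (3.18). It changes (3.13) only by replacing $m$ with $-Sm$, and after the first iteration we have used only $m=O(\delta)$. In the new coordinates, $D>0$ and the state is $(\tilde t,\tilde\ell-c\,\ell_*)$, where
$$\tilde\ell\in\mathcal L,\qquad(\tilde t,\tilde\ell)=\Phi(\Xi)+O(\delta),\qquad \tfrac12\le c\le2.$$
With $h'=(1-c\delta)h$, we have
$$h\big(\ell_*/\delta+\tilde\ell-c\,\ell_*\big)=h'\Big(\ell_*/\delta+\frac{\tilde\ell}{1-c\delta}\Big).$$
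At scale $h'$, the state lies in $R\times\mathcal L$ and equals $\Phi(\Xi)+O(\delta)$. Since $\Phi(\mathcal U)$ is a compact subset of the interior of $\mathcal U$, this state belongs to $\mathcal U$ when $\delta$ is small. Fix such a $\delta$. This fixes $f$ and $\mathcal B$ independently of the formula.

Given a regular formula, take the constant $K$ associated with $B$, and put $\sigma_0=\min\{\rho_0,\delta/K\}$. At each iteration, (3.11) gives $|r_k|\le\delta$, which yields (2.2) before $d_{k+1}$ is used. Regularity then gives (3.18). So the induction continues indefinitely and proves (3.12). An admissible step always exists, because $f$ attains its minimum along each descent ray.

*Higher dimensions.* For $n>3$, regard $R^2$ as the first two coordinates of $R^{n-1}$, let $S$ fix the others, and keep (3.13). In (3.15), allow an extra affine term with values in the other coordinates and coefficients of norm at most $\delta$. It does not affect $P$ or the estimates above. It is $O(\delta^3)$ initially, and by (3.19) it changes by $O(\delta h)$ per iteration. The scale starts at $\delta^2$ and is multiplied by at most $1-\delta/2$ every two iterations, so the scales sum to $O(\delta)$. The extra term therefore remains $O(\delta^2)$, and the induction is unchanged. □

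**Remark 3.** Theorem 2 is false for $n=2$. Powell [18] proved that DFP satisfies $\liminf\|g_k\|=0$ on $C^2$ functions of two variables with bounded level sets, when each step is the first local minimizer along the ray. Such steps satisfy (3.11), and in the plane they produce the same iterates for DFP, started along $-g_0$, as for HS.

**Remark 4.** The function $P$ is a polynomial. For any finite $p\ge2$, the proof also works with $\omega$ and $W$ piecewise polynomial of class $C^p$. The objective is then semialgebraic. So a Kurdyka–Łojasiewicz assumption cannot replace the assumption on flat segments in Theorem 1.

**Remark 5.** Regularity is preserved under translation and rescaling of $x$, and under multiplication of $f$ by a positive constant. At the price of changing $\sigma_0$, one can therefore make $\mathcal B$ contain any given bounded set, and also arrange $\|g_0\|\ge2$.

## 4. Conclusions

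The cycling of PRP- and HS-type methods can be attracting. In three or more variables, it can capture an open set of starting points under all strong Wolfe steps with small $\sigma$, even when a third term guarantees sufficient descent. A convergence theorem for all smooth functions with bounded level sets must therefore alter the direction, for example by truncation or restart, or accept steps that violate (3.11). For the Guo–Wan method, flat segments are the only obstruction of this kind: when the level set is bounded and contains none, Algorithm 1 gives $\liminf\|g_k\|=0$.

The threshold $\sigma_0$ comes from a perturbation argument and has not been computed, so Theorem 2 is not claimed for the values of $\sigma$ used in practice. It also does not cover the overshooting steps that (1.3) allows and (1.4) excludes. Whether such steps, or a larger $\sigma$, always permit a convergent run remains open.

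## References

1. J. Guo, Z. Wan, A new three-term conjugate gradient algorithm with modified gradient-differences for solving unconstrained optimization problems, *AIMS Math.*, **8** (2023), 2473–2488.
2. L. Zhang, W. Zhou, D. H. Li, A descent modified Polak–Ribière–Polyak conjugate gradient method and its global convergence, *IMA J. Numer. Anal.*, **26** (2006), 629–640.
3. L. Zhang, W. Zhou, D. H. Li, Some descent three-term conjugate gradient methods and their global convergence, *Optim. Methods Softw.*, **22** (2007), 697–711.
4. N. Andrei, A simple three-term conjugate gradient algorithm for unconstrained optimization, *J. Comput. Appl. Math.*, **241** (2013), 19–29.
5. N. Andrei, On three-term conjugate gradient algorithms for unconstrained optimization, *Appl. Math. Comput.*, **219** (2013), 6316–6327.
6. M. J. D. Powell, Nonconvex minimization calculations and the conjugate gradient method, in: *Numerical Analysis*, Lecture Notes in Math. **1066**, Springer, 1984, 122–141.
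7. Y. H. Dai, Convergence properties of the BFGS algorithm, *SIAM J. Optim.*, **13** (2002), 693–701.
8. W. F. Mascarenhas, The divergence of the BFGS and Gauss Newton methods, *Math. Program.*, **147** (2014), 253–276.
9. R. Diao, Counterexamples for BFGS-type methods under arbitrary strong Wolfe constants, arXiv:2609.09686, 2026.
10. L. Grippo, S. Lucidi, A globally convergent version of the Polak–Ribière conjugate gradient method, *Math. Program.*, **78** (1997), 375–391.
11. M. Al-Baali, Descent property and global convergence of the Fletcher–Reeves method with inexact line search, *IMA J. Numer. Anal.*, **5** (1985), 121–124.
12. J. C. Gilbert, J. Nocedal, Global convergence properties of conjugate gradient methods for optimization, *SIAM J. Optim.*, **2** (1992), 21–42.
13. Y. H. Dai, L. Z. Liao, New conjugacy conditions and related nonlinear conjugate gradient methods, *Appl. Math. Optim.*, **43** (2001), 87–101.
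14. W. W. Hager, H. Zhang, A new conjugate gradient method with guaranteed descent and an efficient line search, *SIAM J. Optim.*, **16** (2005), 170–192.
15. J. J. Moré, D. J. Thuente, Line search algorithms with guaranteed sufficient decrease, *ACM Trans. Math. Software*, **20** (1994), 286–307.
16. J. M. Ortega, W. C. Rheinboldt, *Iterative Solution of Nonlinear Equations in Several Variables*, Academic Press, 1970.
17. M. J. D. Powell, Restart procedures for the conjugate gradient method, *Math. Program.*, **12** (1977), 241–254.
18. M. J. D. Powell, On the convergence of the DFP algorithm for unconstrained optimization when there are only two variables, *Math. Program.*, **87** (2000), 281–301.
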